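# Optimal Smoothing of Neural Networks: Dimension-Free Curvature in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic method for smoothing deep, nonconvex neural networks with no loss in the dimension. If a network has a Lipschitz bound $G$ certified by spectral norms or by LipSDP, we construct a $G$-Lipschitz function that is uniformly $\varepsilon$-close to it and has a $G^2/(2\varepsilon)$-Lipschitz gradient. There is no further dependence on input dimension, width or depth, and the constant $1/2$ is optimal. For ReLU networks, the value and gradient are computed exactly by one convex quadratic program. We obtain the same curvature bound, in polynomial time, for the training loss as a function of the weights. In comparison, randomized smoothing loses a factor $\sqrt d$ in dimension $d$, and Lasry–Lions regularization requires nonconvex global optimization.

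## 1 Introduction

Many objectives in machine learning are defined by networks with nonsmooth activations, whereas most guarantees for gradient methods require a Lipschitz gradient. A standard remedy is *smoothing* [1]. Given a $G$-Lipschitz function $f:\mathbb R^d\to\mathbb R$, one seeks a surrogate $F$ with

$$|F(x)-f(x)|\le\varepsilon,\qquad \|\nabla F(x)-\nabla F(x')\|\le\beta\|x-x'\|. \tag{1}$$

The surrogate should be efficiently computable. Its curvature $\beta$ should be small, since it sets the step size.

For nonconvex functions these goals conflict. Lasry–Lions regularization [2] achieves $\beta=O(G^2/\varepsilon)$ but is defined by a nonconvex optimization problem. Randomized smoothing [3] is efficient but gives $\beta=O(\sqrt d\,G^2/\varepsilon)$. Kornowski and Shamir [4] asked whether this trade-off is necessary. They proved that it is, up to logarithms, for black-box methods that satisfy a locality and a translation-invariance assumption. Jordan et al. [5] then gave a deterministic smoothing for ReLU networks whose architecture is known, with a curvature bound that grows with the size of the network. This leaves open whether deep networks admit an efficient smoothing with the dimension-free curvature of Lasry and Lions.

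We show that they do, both in the input and in the weights, when $G$ is one of the standard computable Lipschitz bounds. The inequalities that prove such a bound also define a convex relaxation of the graph of the network. Carrying out the Lasry–Lions construction over this relaxation makes it tractable and preserves its worst-case guarantee.

### 1.1 Contributions

- We show that any convex relaxation of a graph that respects a Lipschitz bound $G$ yields a smoothing with $\beta=G^2/(2\varepsilon)$ (Theorem 1). A converse holds up to a constant (Proposition 1).
- We construct such a relaxation for networks of any depth, with skip connections and arbitrary Lipschitz scalar activations (Theorem 2). For the spectral-norm bound, the gradient can be approximated with a number of network passes independent of the dimension, the widths and $\varepsilon$ (Proposition 2).
- We obtain the same curvature for the empirical risk of a deep ReLU network, with $G$ the layerwise Lipschitz bound in parameter space (Theorem 3).
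- We show that the input-space constant is optimal, and that the parameter-space constant is optimal within a factor of two at every depth (Theorem 4).

We set up the problem in §2 and prove the general principle in §3. We apply it to inputs in §4 and to weights in §5. The lower bounds are in §6, and the longer proofs are in the appendix.

### 1.2 Related Work

**Smoothing of Structured Functions:** The Moreau envelope is a tractable dimension-free smoothing for convex functions, and for weakly convex functions at small enough scales [6]. Differences of Moreau envelopes handle a given difference of convex functions [7], which covers networks with one hidden ReLU layer. That bound depends on the Lipschitz constants of the two convex parts, which the usual decomposition of a deep network does not control by spectral norms.

**Lipschitz Certificates and Relaxations:** LipSDP [8] certifies Lipschitz bounds through quadratic constraints on the activations, and closely related matrix inequalities make equilibrium networks monotone [9, 10]. Semidefinite relaxations of the ReLU graph are used for verification in [11]. We use the constraints of [8, 11], and add a matrix inequality for products of weights and activations.

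**Lifted Networks:** Common activations are proximal maps [12]. Fenchel lifted networks [13] replace the layer equations by biconvex penalties in order to train by block coordinate descent. Our penalty is also a Fenchel–Young gap, but in a different pair of variables. It is a representative function in the sense of Fitzpatrick [14], and for ReLU it is the classical complementarity gap. Weighting it by the LipSDP multipliers makes the whole program jointly convex.

### 1.3 Preliminaries and Notation

Vector norms are Euclidean and matrix norms are spectral. We write $h^*$ for the convex conjugate of $h$. A function is *$\beta$-smooth* if its gradient is $\beta$-Lipschitz. We use three standard facts [15, 16].

- **(F1)** A differentiable $F$ is $\beta$-smooth if and only if both functions $\frac\beta2\|\cdot\|^2\pm F$ are convex.
- **(F2)** If $\psi$ is proper, closed and $\kappa$-strongly convex, then $\psi^*$ is convex and $1/\kappa$-smooth. Moreover, $\nabla\psi^*(w)$ is the unique minimizer of $\psi-\langle w,\cdot\rangle$.
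- **(F3)** If $\sigma:\mathbb R\to\mathbb R$ is nondecreasing and $1$-Lipschitz, there is a proper closed convex $h$ such that $a=\sigma(z)$ if and only if $z-a\in\partial h(a)$.

Statements about running time assume rational data and refer to their bit length.

## 2 Problem Statement

We consider $f=\ell\circ T$ on a nonempty set $\mathcal X\subseteq\mathbb R^d$, where $T$ takes values in $\mathbb R^{n_o}$ and $\ell:\mathbb R^{n_o}\to\mathbb R$ is convex and $1$-Lipschitz. A scalar network corresponds to $\ell(u)=u$. We call $F:\mathbb R^d\to\mathbb R$ an *$(\varepsilon,\beta)$-smoothing of $f$ on $\mathcal X$* if $F$ is $\beta$-smooth and $|F-f|\le\varepsilon$ on $\mathcal X$.

**Neural network model:** We collect the $n$ hidden neurons in one vector and write

$$z=Ax+Wa+b,\qquad a_j=\sigma_j(z_j),\qquad T(x)=Cx+Da+c, \tag{2}$$

where $W$ is strictly lower triangular. This includes residual and convolutional networks. It also includes the $L$-layer network, $L\ge2$,

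$$a^{(0)}=x,\quad z^{(k)}=W^{(k)}a^{(k-1)}+b^{(k)},\quad a^{(k)}=\sigma(z^{(k)})\ \ (k<L),\quad T(x)=z^{(L)}. \tag{3}$$

**Assumption 1.** *Each $\sigma_j$ is nondecreasing and $1$-Lipschitz.*

A loop transformation, as used for Lipschitz estimation in [17, 18], reduces any Lipschitz activation to this case. An activation with slopes in $[\kappa_1,\kappa_2]$ can be written as $\kappa_1z+(\kappa_2-\kappa_1)\sigma(z)$, with $\sigma$ as in Assumption 1. Absorbing the linear term into the weights preserves the form (2).

**Lipschitz certificate:** A *certificate* for (2) is a number $G>0$ and a diagonal matrix $\Lambda\succeq0$ such that

$$\|Cx+Da\|^2+2\langle a,\Lambda(Ax+Wa-a)\rangle\le G^2\|x\|^2\qquad\forall (x,a)\in\mathbb R^d\times\mathbb R^n. \tag{4}$$

This is the LipSDP condition [8], and we regard $(G,\Lambda)$ as part of the input.

For (3), any positive bounds $s_k\ge\|W^{(k)}\|$ supply a certificate with $G=\prod_ks_k$. Indeed, give layer $k$ the multiplier $\prod_{i>k}s_i^2$, apply $2\langle a,z-a\rangle\le\|z\|^2-\|a\|^2$ in each layer, and telescope.

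## 3 Smoothing from Convex Relaxations

For $m,x\in\mathbb R^d$ and $q\in\mathbb R$, define

$$\rho_x(m,q)=q-2\langle m,x\rangle+\|x\|^2 .$$

If a random point $y$ has $\mathbb Ey=m$ and $\mathbb E\|y\|^2=q$, then $\rho_x(m,q)=\mathbb E\|y-x\|^2$.

We call a convex set $\mathcal K\subseteq\mathbb R^d\times\mathbb R\times\mathbb R^{n_o}$ a *$G$-relaxation of $T$ on $\mathcal X$* if, for every $x\in\mathcal X$,

- **(R1)** $(x,\|x\|^2,T(x))\in\mathcal K$;
- **(R2)** $\|u-T(x)\|^2\le G^2\rho_x(m,q)$ for all $(m,q,u)\in\mathcal K$.

**Theorem 1 (Smoothing principle).** *Let $\mathcal K$ be a $G$-relaxation of $T$ on $\mathcal X$. Let $\varepsilon>0$ and $\lambda=2\varepsilon/G^2$. Then*

$$F(x)=\varepsilon+\inf_{(m,q,u)\in\mathcal K}\Big\{\ell(u)+\frac{\rho_x(m,q)+\|m-x\|^2}{4\lambda}\Big\} \tag{5}$$

*is an $(\varepsilon,G^2/(2\varepsilon))$-smoothing of $f$ on $\mathcal X$, and $\|\nabla F\|\le2G$ on $\mathcal X$. The program (5) is convex, and every feasible point within $\eta$ of its infimum satisfies*

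$$\Big\|\nabla F(x)-\frac{x-m}{\lambda}\Big\|\le2\sqrt{\eta/\lambda}. \tag{6}$$

*Proof.* Let $x\in\mathcal X$. By (R1), the infimum is at most $f(x)$. For any feasible point, (R2) gives $\rho:=\rho_x(m,q)\ge0$ and

$$\ell(u)+\frac{\rho}{4\lambda}\ \ge\ f(x)-G\sqrt\rho+\frac{\rho}{4\lambda}\ \ge\ f(x)-\lambda G^2=f(x)-2\varepsilon. \tag{7}$$

Hence $|F(x)-f(x)|\le\varepsilon$.

The objective is convex because $\rho_x$ is affine in $(m,q)$. Define

$$\psi(m)=\frac{\|m\|^2}{4\lambda}+\inf\Big\{\ell(u)+\frac q{4\lambda}:(m,q,u)\in\mathcal K\Big\}.$$

By (R1), $\psi$ is not identically $+\infty$, and by (7) it has an affine minorant. The infimum is convex in $m$. Thus $\psi$ and its closure $\bar\psi$ are proper and $1/(2\lambda)$-strongly convex. Expanding the squares in (5) gives, for all $x\in\mathbb R^d$,

$$F(x)=\varepsilon+\frac{\|x\|^2}{2\lambda}-\bar\psi^*(x/\lambda).$$

By (F2), the map $x\mapsto\bar\psi^*(x/\lambda)$ is convex and $2/\lambda$-smooth. By (F1), $F$ is therefore $1/\lambda$-smooth.

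Furthermore, $\nabla F(x)=(x-m_x)/\lambda$, where $m_x$ minimizes $\bar\psi-\langle x,\cdot\rangle/\lambda$. Strong convexity gives $\|m-m_x\|^2\le4\lambda\eta$ at every $\eta$-optimal point, which is (6).

Finally, for $x\in\mathcal X$, (7) shows that an $\eta$-optimal point has $\|m-x\|^2\le4\lambda(\lambda G^2+\eta)$. Letting $\eta\to0$ gives $\|\nabla F(x)\|\le2G$. ∎

**Comparison with Lasry–Lions regularization.** For a scalar function, the smallest relaxation is the convex hull of the points in (R1). With that choice, (5) is a shifted Lasry–Lions envelope, written as the Moreau envelope of a proximal hull [15, Ch. 1]. Theorem 1 shows that the hull can be enlarged freely as long as (R2) holds.

Conversely, smoothings at all scales describe a relaxation explicitly.

**Proposition 1.** *Let $f:\mathbb R^d\to\mathbb R$ be $G$-Lipschitz. For each $\lambda>0$, let $F_\lambda$ be a $(\lambda G^2/2,1/\lambda)$-smoothing of $f$ on $\mathbb R^d$. Then the constraints*

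$$|u-F_\lambda(m)|\le\frac{\lambda G^2}{2}+\frac{q-\|m\|^2}{2\lambda},\qquad\lambda>0,$$

*are convex and define a $\sqrt3\,G$-relaxation of $f$ on $\mathbb R^d$.*

*Proof.* Convexity follows from (F1), and (R1) is immediate. Put $v=q-\|m\|^2$. Letting $\lambda\to0$ shows that $v\ge0$, and

$$|u-f(m)|\le\inf_{\lambda>0}\Big(\lambda G^2+\frac v{2\lambda}\Big)=G\sqrt{2v}.$$

Therefore $|u-f(x)|^2\le G^2(\sqrt{2v}+\|m-x\|)^2\le3G^2(v+\|m-x\|^2)=3G^2\rho_x(m,q)$. ∎

## 4 Smoothing Neural Networks in the Input

We first describe one neuron by a penalty, and then combine the penalties using (4).

### 4.1 A single neuron

Let $\sigma$ and $h$ be as in (F3). In terms of the output $a$ and the residual $p=z-a$, define

$$\Gamma(a,p)=h(a)+h^*(p)-ap\ \in[0,\infty].$$

By the Fenchel–Young inequality, $\Gamma(a,z-a)=0$ exactly when $a=\sigma(z)$. For ReLU, $\Gamma(a,z-a)$ equals $a(a-z)$ if $a\ge\max(0,z)$, and is infinite otherwise.

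**Lemma 1.** *Let $a,p\in\mathbb R$.*

1. *If $\Gamma(a_0,p_0)=0$, then $\Gamma(a,p)\ge-(a-a_0)(p-p_0)$.*
2. *For every $z'\in\mathbb R$, there are $a',p'$ with $a'+p'=z'$ such that $(a'-a)(p'-p)\ge0$ and $\Gamma(a',p')\le\Gamma(a,p)$.*

The proof is in Appendix A.1. Part 2 says that a relaxed neuron can follow any change of its input, with slope in $[0,1]$, without increasing its penalty.

### 4.2 Multi-layer neural networks

For free variables $(y,a)\in\mathbb R^d\times\mathbb R^n$, put

$$p=Ay+Wa+b-a,\qquad u(y,a)=Cy+Da+c,\qquad \Pi(y,a)=\sum_{j=1}^n\Lambda_{jj}\,\Gamma_j(a_j,p_j),$$

with the convention $0\cdot\infty=\infty$.

**Theorem 2 (Input-space smoothing).** *Let (2) satisfy Assumption 1 and have a certificate $(G,\Lambda)$. For every $\varepsilon>0$, the function*

$$F(x)=\varepsilon+\inf_{y,a}\Big\{\ell(u(y,a))+\frac{G^2\|y-x\|^2+\Pi(y,a)}{4\varepsilon}\Big\} \tag{8}$$

*is $G$-Lipschitz and is an $(\varepsilon,G^2/(2\varepsilon))$-smoothing of $f$ on $\mathbb R^d$. The objective is jointly convex in $(y,a)$. For a scalar ReLU network, $F(x)$ and $\nabla F(x)$ are computable exactly in deterministic polynomial time.*

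*Proof.* We show that

$$\mathcal K=\big\{(y,q,u(y,a)):\ G^2q\ge G^2\|y\|^2+2\Pi(y,a)\big\}$$

is a $G$-relaxation. The right-hand side of the constraint equals

$$\Big[G^2\|y\|^2-2\langle a,\Lambda(Ay+Wa-a)\rangle\Big]-2\langle a,\Lambda b\rangle+2\sum_j\Lambda_{jj}\big(h_j(a_j)+h_j^*(p_j)\big).$$

The bracket is a nonnegative quadratic form by (4), and the remaining terms are convex. Hence $\mathcal K$ is convex.

Let $(a^0,p^0)$ come from the forward pass at $x$. All its penalties vanish, which gives (R1). Part 1 of Lemma 1, followed by (4) at $(y-x,a-a^0)$, gives

$$
\begin{aligned}
G^2\rho_x(y,q)&\ge G^2\|y-x\|^2+2\Pi(y,a)\\
&\ge G^2\|y-x\|^2-2\langle a-a^0,\Lambda(p-p^0)\rangle\\
&\ge\|u(y,a)-T(x)\|^2 .
\end{aligned}
$$

This is (R2). Eliminating $q$ from (5) yields (8), so Theorem 1 gives the accuracy, smoothness and convexity claims.

For the Lipschitz bound, fix $x,x'$ and a pair $(y,a)$ with finite penalty. Set $y'=y+x'-x$. Choose $a'_1,\dots,a'_n$ in order by part 2 of Lemma 1, with $z_j'=(Ay'+Wa'+b)_j$. This is well defined because $W$ is strictly lower triangular. Then $\Pi(y',a')\le\Pi(y,a)$ and $\langle a'-a,\Lambda(p'-p)\rangle\ge0$. By (4),

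$$\|u(y',a')-u(y,a)\|\le G\|x'-x\|.$$

Since $y'-x'=y-x$, taking the infimum gives $F(x')\le F(x)+G\|x'-x\|$.

For a scalar ReLU network, (8) is the convex quadratic program

$$\min_{y,a}\ Cy+Da+c+\frac{G^2\|y-x\|^2+\langle a,\Lambda(a-z)\rangle}{4\varepsilon}\quad\text{s.t.}\quad a\ge0,\ \ a\ge z,$$

where $z$ stands for $Ay+Wa+b$. A feasible convex quadratic program that is bounded below can be solved exactly in polynomial time [19]. By (6), a minimizer gives $\nabla F(x)=G^2(x-y)/(2\varepsilon)$. ∎

**Comparison with fixed smoothing of the activations.** For ReLU, the level set $\Gamma=\mu$ is the graph of $a=(z+\sqrt{z^2+4\mu})/2$, a smoothed ReLU. Thus (8) chooses a separate smoothing width for every neuron and every input. A common width can cost the square root of the dimension, even with one hidden layer.

**Example 1.** Let $f(x)=\mathrm{ReLU}(x_0)+n^{-1/2}\sum_{j=1}^n\mathrm{ReLU}(x_j)$. Here $G=\sqrt2$, so Theorem 2 gives $\beta\varepsilon=1$.

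Suppose instead that every ReLU is replaced by the same function $g$, and a constant is added. Since $f$ is separable, this includes randomized smoothing with isotropic Gaussian noise or over a ball. Let $\omega$ be the oscillation of $g-\mathrm{ReLU}$. Accuracy requires $2\varepsilon\ge\sqrt n\,\omega$. A second difference in $x_0$ with step $4\omega$ gives $16\beta\omega^2\ge4\omega-2\omega$. Hence $\beta\varepsilon\ge\sqrt n/16$.

### 4.3 Computing the gradient

A general-purpose solver is not needed for the spectral-norm certificate. By a *pass* we mean one multiplication by each $W^{(k)}$ and its transpose, together with vector arithmetic and a constant number of scalar proximal operations per neuron. For ReLU, each proximal operation is a shift followed by a clipping. Rescaling the layers preserves Assumption 1, so we normalize the weights.

**Proposition 2.** *Consider a scalar network (3) with all $\|W^{(k)}\|\le1$. Let $F$ be given by (8) with $G=1$ and $\Lambda=I$. For $\zeta\in(0,1)$, a deterministic algorithm computes $\nabla F(x)$ to within $\zeta$, and $F(x)$ to within $\varepsilon\zeta^2$, in $O(L^2\zeta^{-1}\log(L/\zeta))$ passes.*

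The proof is in Appendix A.2.

**Remark 1.** If $f$ is bounded below, gradient descent on (8) with exact gradients and step size $2\varepsilon/G^2$ reaches $\|\nabla F\|\le\eta$ within $G^2(f(x_0)-\inf f+2\varepsilon)/(\varepsilon\eta^2)$ steps, by the descent lemma. This is stationarity of the surrogate, which need not imply Clarke or Goldstein stationarity of $f$.

## 5 Smoothing the Training Loss

Now let (3) have ReLU activations, and let $\theta$ be the vector of all weights and biases. Given samples $\xi_1,\dots,\xi_N$, consider

$$\mathcal R(\theta)=\frac1N\sum_{i=1}^N\ell_i\big(z^{(L)}(\theta;\xi_i)\big).$$

Each $\ell_i$ is convex, $1$-Lipschitz and computable to any given number of bits in polynomial time. Up to scaling, this covers the hinge, logistic and cross-entropy losses.

Write $\bar a^{(k)}=(a^{(k)},1)$. For positive numbers $R,s_k,r_k$, define

$$\Theta=\big\{\theta:\ \|\theta\|\le R,\ \ \|W^{(k)}\|\le s_k\ (k\ge2),\ \ \|\bar a^{(k-1)}(\theta;\xi_i)\|<r_k\ \ \forall i,k\big\}.$$

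We assume that $\Theta$ is nonempty. It need not be convex. The layerwise Lipschitz bound of $\mathcal R$ on $\Theta$ is

$$G^2=\sum_{k=1}^Lr_k^2\prod_{i>k}s_i^2 . \tag{9}$$

**Theorem 3 (Parameter-space smoothing).** *For every $\varepsilon>0$, the risk $\mathcal R$ has an $(\varepsilon,G^2/(2\varepsilon))$-smoothing $F$ on $\Theta$, with $G$ as in (9) and $\|\nabla F\|\le2G$ on $\Theta$. Its value and gradient can be computed to accuracy $\zeta$ in deterministic time polynomial in the input length and $\log(1/\zeta)$.*

Theorem 2 does not apply here, because each layer multiplies two unknowns. We construct a different relaxation, which needs only second moments.

### 5.1 A relaxation for products of weights and activations

Fix one sample $\xi$ and set $a^{(0)}=\xi$. Regard $\theta$, all $z^{(k)}$ and all hidden $a^{(k)}$ as independent indeterminates, collected in a vector $\chi$ of length $M$. Let $\mathcal E$ be the set of linear functionals $E$ on polynomials in $\chi$ of degree at most two that satisfy the constraints (10)–(12) below. We apply $E$ entrywise to vectors and matrices.

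First, with $R_0=R^2+(1+R^2)\sum_kr_k^2+18M$,

$$E[1]=1,\qquad E\big[(1,\chi)(1,\chi)^\top\big]\succeq0,\qquad E\|\chi\|^2\le R_0. \tag{10}$$

Second, every hidden neuron $(z,a)$ satisfies the constraints of [11], with the equality relaxed to an inequality:

$$E[a]\ge0,\qquad E[a-z]\ge0,\qquad E[a(a-z)]\le0. \tag{11}$$

Third, consider any entry $z$ of any $z^{(k)}$. Let $w$ be the corresponding row of $[W^{(k)}\ b^{(k)}]$, written as a column, and let $\bar a=\bar a^{(k-1)}$. We require

$$E\begin{bmatrix}r_k^2\|w\|^2-z^2&(z\bar a-r_k^2w)^\top\\ z\bar a-r_k^2w&r_k^2I-\bar a\bar a^\top\end{bmatrix}\succeq0. \tag{12}$$

The quadratic form of (12) at $(\tau,v)$ is

$$E\big[r_k^2\|\tau w-v\|^2-(\tau z-\langle v,\bar a\rangle)^2\big]. \tag{13}$$

**Lemma 2.** *The set $\mathcal K=\{(E\theta,\ E\|\theta\|^2,\ Ez^{(L)}):E\in\mathcal E\}$ is a $G$-relaxation of $\theta\mapsto z^{(L)}(\theta;\xi)$ on $\Theta$.*

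*Proof.* The set is a linear image of a convex set. Fix $\theta_0\in\Theta$, and mark its weights and forward pass by the subscript $0$.

Evaluation at this forward pass satisfies (10) and (11). It also satisfies (12), because $z_0=\langle w_0,\bar a_0\rangle$ and $\|\bar a_0\|<r_k$ make (13) nonnegative by Cauchy–Schwarz. This proves (R1).

Let $E\in\mathcal E$. By (10), $\|g\|_E=(E\|g\|^2)^{1/2}$ is a seminorm on affine vector-valued functions $g$ of $\chi$. It satisfies Cauchy–Schwarz, $\|Eg\|\le\|g\|_E$, and $\|Vg\|_E\le\|V\|\|g\|_E$ for constant matrices $V$.

In each hidden layer, we have $a_0\ge0$, $a_0-z_0\ge0$ and $\langle a_0,a_0-z_0\rangle=0$. Hence (11) gives

$$E\big\langle a-a_0,\ (a-z)-(a_0-z_0)\big\rangle=E\langle a,a-z\rangle-\langle Ea,a_0-z_0\rangle-\langle a_0,E[a-z]\rangle\le0.$$

By Cauchy–Schwarz,

$$\|a^{(k)}-a_0^{(k)}\|_E\le\|z^{(k)}-z_0^{(k)}\|_E. \tag{14}$$

Let $\theta^{(k)}$ be the vector of parameters of layer $k$. Take $\tau=1$ and $v=w_0$ in (13), and sum over the rows:

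$$\big\|z^{(k)}-W_0^{(k)}a^{(k-1)}-b_0^{(k)}\big\|_E\le r_k\|\theta^{(k)}-\theta_0^{(k)}\|_E.$$

The triangle inequality now gives

$$\|z^{(k)}-z_0^{(k)}\|_E\le r_k\|\theta^{(k)}-\theta_0^{(k)}\|_E+s_k\|a^{(k-1)}-a_0^{(k-1)}\|_E, \tag{15}$$

where the last term is absent for $k=1$. Iterating (14) and (15), and applying Cauchy–Schwarz once more, we obtain

$$\|Ez^{(L)}-z_0^{(L)}\|\le\sum_kr_k\Big(\prod_{i>k}s_i\Big)\|\theta^{(k)}-\theta_0^{(k)}\|_E\le G\|\theta-\theta_0\|_E.$$

Since $\|\theta-\theta_0\|_E^2=\rho_{\theta_0}(E\theta,E\|\theta\|^2)$, this is (R2). ∎

### 5.2 Polynomial-time evaluation

To solve the resulting program in polynomial time, we need a quantitative interior point.

**Lemma 3.** *In the coordinates given by its nonconstant moments, $\mathcal E$ is contained in a ball of radius $2^{\mathrm{poly}}$. It contains a ball of radius $2^{-\mathrm{poly}}$ whose center is computable in polynomial time. Here $\mathrm{poly}$ is a polynomial in the input length.*

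The proof is in Appendix A.3.

*Proof of Theorem 3.* Apply Theorem 1 and Lemma 2 to each sample, and let $F$ be the average of the $N$ smoothings. Averaging preserves the bounds on the error, the gradient and the curvature.

For each sample, (5) minimizes a computable convex function over $\mathcal E$, and membership in $\mathcal E$ is decidable in polynomial time. Given inner and outer balls as in Lemma 3, the ellipsoid method solves such a problem to accuracy $\eta$ in time polynomial in the input length and $\log(1/\eta)$ [20, Theorem 4.3.13]. Its nearly feasible output is made feasible by a small step toward the center of the inner ball. Taking $\eta=\min(\zeta,\lambda\zeta^2/4)$ and using (6) gives the value and the gradient. ∎

## 6 Optimality

The following lower bounds hold regardless of computational cost.

**Theorem 4.**

1. *For every $\varepsilon>0$ and $\kappa<1/2$, there is a scalar ReLU network (2) on $\mathbb R$, with certificate $G=1$, such that every $(\varepsilon,\beta)$-smoothing has $\beta\ge\kappa/\varepsilon$.*
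2. *For every $L\ge2$ and $\kappa<1/4$, there is an $L$-layer instance of Theorem 3 such that, for all small $\varepsilon$, every $(\varepsilon,\beta)$-smoothing on $\Theta$ has $\beta\ge\kappa G^2/\varepsilon$.*

The proof is in Appendix A.4.

## 7 Conclusion

We showed that a Lipschitz certificate makes the Lasry–Lions guarantee tractable for deep networks. The curvature $G^2/(2\varepsilon)$ is attained by a convex program in the input, where it is optimal, and by a semidefinite relaxation in the weights.

Two limitations remain. The guarantee depends on the certified bound $G$, which can be much larger than the true Lipschitz constant. Also, the parameter-space program is large, and we do not know whether it admits a width-independent pass bound like that of Proposition 2.

## A Appendix: Proofs

### A.1 Proof of Lemma 1

*Part 1.* We have $p_0\in\partial h(a_0)$, $a_0\in\partial h^*(p_0)$ and $h(a_0)+h^*(p_0)=a_0p_0$. Adding the two subgradient inequalities gives $h(a)+h^*(p)\ge p_0a+a_0p-a_0p_0$. Subtracting $ap$ proves the claim.

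*Part 2.* If $\Gamma(a,p)=\infty$, take $a'=a$. Otherwise, let $a_*=\sigma(z')$ and $p_*=z'-a_*$. If $(a_*-a)(p_*-p)\ge0$, take $(a',p')=(a_*,p_*)$.

In the remaining case, $a_*-a$ and $p_*-p$ have opposite signs. Suppose first that $|p_*-p|\ge|a_*-a|$. Take $a'=a$ and $p'=p_*+(a_*-a)$, which lies between $p_*$ and $p$. The convex function $\Gamma(a,\cdot)$ has the subgradient $a_*-a$ at $p_*$, and $(a_*-a)(p-p_*)>0$. Hence $\Gamma(a,p_*)\le\Gamma(a,p)$, and convexity gives $\Gamma(a,p')\le\Gamma(a,p)$.

If $|p_*-p|<|a_*-a|$, exchange the roles of $(a,h)$ and $(p,h^*)$. ∎

### A.2 Proof of Proposition 2

*Centering.* Here $\lambda=2\varepsilon$. Let $(a^0,p^0)$ come from the forward pass at $x$. Write $(y-x,a-a^0)=\lambda v$, where $v=(v_0,\dots,v_{L-1})$ is split by layers. Put $v_+=(v_1,\dots,v_{L-1})$ and $(Bv)_k=W^{(k)}v_{k-1}-v_k$ for $1\le k<L$. Define

$$
\begin{aligned}
H(\alpha)&=\lambda^{-2}\sum_j\big[h_j(a_j^0+\lambda\alpha_j)-h_j(a_j^0)-\lambda p_j^0\alpha_j\big],\\
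K(\gamma)&=\lambda^{-2}\sum_j\big[h_j^*(p_j^0+\lambda\gamma_j)-h_j^*(p_j^0)-\lambda a_j^0\gamma_j\big].
\end{aligned}
$$

Both functions are separable, closed, convex and nonnegative, and both vanish at zero. Moreover,

$$\lambda^{-2}\sum_j\Gamma_j(a_j^0+\lambda\alpha_j,\ p_j^0+\lambda\gamma_j)=H(\alpha)+K(\gamma)-\langle\alpha,\gamma\rangle. \tag{16}$$

Therefore $F(x)=f(x)+\varepsilon+\varepsilon\inf J$, where

$$J(v)=2W^{(L)}v_{L-1}+P(v)+H(v_+)+K(Bv),\qquad P(v)=\|v_0\|^2-\langle v_+,Bv\rangle .$$

We have the identity $-2\langle v_k,(Bv)_k\rangle=\|(Bv)_k\|^2+\|v_k\|^2-\|W^{(k)}v_{k-1}\|^2$ and the bound $\|v_k\|\le\|v_0\|+\sum_{i\le k}\|(Bv)_i\|$. They give, respectively,

$$2P(v)\ge\|v_0\|^2+\|v_{L-1}\|^2+\|Bv\|^2,\qquad \|v\|^2\le L^2\big(\|v_0\|^2+\|Bv\|^2\big). \tag{17}$$

Thus $P$ is $L^{-2}$-strongly convex, and $J$ has a minimizer $v^*$. By (6), $\nabla F(x)=-v_0^*$.

*Regularization.* Let $J_\mu$ be $J$ with $K$ replaced by

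$$K_\mu(\gamma)=\min_e\Big\{K(\gamma+e)+\frac{\|e\|^2}{2\mu}\Big\}.$$

Note that $0\le K_\mu\le K$. Let $\bar v$ minimize $J_\mu$. Since $J_\mu(\bar v)\le J_\mu(0)=0$, (17) gives

$$\|\bar v_0\|^2+\|B\bar v\|^2\le4\|\bar v_{L-1}\|-\|\bar v_{L-1}\|^2\le4 .$$

Hence $\|\bar v\|\le2L$. By (17) we also have $J_\mu\ge-2$.

Let $e$ attain $K_\mu(B\bar v)$. Then

$$J_\mu(\bar v)=2W^{(L)}\bar v_{L-1}+\|\bar v_0\|^2+\big[H(\bar v_+)+K(B\bar v+e)-\langle\bar v_+,B\bar v+e\rangle\big]+\langle\bar v_+,e\rangle+\frac{\|e\|^2}{2\mu}.$$

By (16), the bracket is the scaled penalty when the pre-activations are displaced by $\lambda e$. Remove this displacement layer by layer, using part 2 of Lemma 1. We obtain $v'$ with $v_0'=\bar v_0$ whose scaled penalty is at most the bracket. Each neuron moves by no more than its pre-activation does, so

$$\|v_k'-\bar v_k\|\le\|v'_{k-1}-\bar v_{k-1}\|+\|e_k\|.$$

It follows that $\|v'_{L-1}-\bar v_{L-1}\|\le\sqrt L\|e\|$, and

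$$\min J_\mu\le\min J\le J(v')\le\min J_\mu+4L\|e\|-\frac{\|e\|^2}{2\mu}\le\min J_\mu+8L^2\mu .$$

Set $\mu=\zeta^2/(64L^2)$, so that $8L^2\mu=\zeta^2/8$. Since $J_\mu-P$ is convex and $P$ is a quadratic form, every $v$ satisfies

$$J_\mu(v)-\min J_\mu\ge P(v-\bar v)\ge\tfrac12\|v_0-\bar v_0\|^2 .$$

Apply this to $v^*$, for which $J_\mu(v^*)\le\min J$, and to any $\hat v$ with $J_\mu(\hat v)\le\min J_\mu+\zeta^2/8$. We get $\|\hat v_0-v_0^*\|\le\zeta$. Also, $|J_\mu(\hat v)-\min J|\le\zeta^2/8$.

*Algorithm.* Apart from the separable term $H$, the function $J_\mu$ is $L^{-2}$-strongly convex and $(6+4/\mu)$-smooth, since $\|B\|\le2$. The condition number is thus $\kappa=O(L^4/\zeta^2)$. Started at zero, the accelerated proximal gradient method has error at most

$$(1-\kappa^{-1/2})^t\Big(J_\mu(0)-\min J_\mu+\frac{\|\bar v\|^2}{2L^2}\Big)\le4(1-\kappa^{-1/2})^t$$

after $t$ iterations [21, Theorem 10.42]. Each iteration takes $O(1)$ passes, and $t=O(L^2\zeta^{-1}\log(L/\zeta))$ iterations produce $\hat v$. ∎

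### A.3 Proof of Lemma 3

The outer bound follows from (10). For the inner bound, let $E_t$, $0\le t\le1$, be the expectation under the following distribution:

- each parameter is a uniform random sign;
- each output coordinate is $t$ times a uniform random sign;
- each hidden neuron has $a=t(1+2X)$ and $a-z=t(1-2X+Y)$, where $X$ and $Y$ are uniform random signs.

All these signs are independent.

For $t>0$, the covariance of $\chi$ is positive definite. Each coordinate has second moment at most $17$, so both inequalities in (10) are strict. The three quantities in (11) equal $t$, $t$ and $-3t^2$, so these inequalities are strict as well.

At $t=0$, the matrix (12) is block diagonal, with blocks $r_k^2E_0\|w\|^2>0$ and $r_k^2I-\hat a\hat a^\top$. Here $\hat a=(\xi,1)$ for $k=1$, and $\hat a=(0,1)$ otherwise. Since $\Theta$ is nonempty, $\|\hat a\|<r_k$, so the matrix is positive definite.

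A positive definite rational matrix of polynomial bit length has least eigenvalue at least $2^{-\mathrm{poly}}$. The entries of (12) are polynomials in $t$ of degree at most two, with coefficients of polynomial bit length. Hence repeated halving finds, in polynomially many steps, a $t>0$ at which all the inequalities are strict.

At this rational point, every slack is at least $2^{-\mathrm{poly}}$. The constraints are affine in the moments, with coefficients at most $2^{\mathrm{poly}}$. They therefore hold on a ball of radius $2^{-\mathrm{poly}}$ around $E_t$. ∎

### A.4 Proof of Theorem 4

*Part 1.* Let $\delta=4\varepsilon$ and $x_0=x$. For $j=1,\dots,n$, define

$$z_j=x_{j-1}-2^{n-j}\delta,\qquad a_j=\mathrm{ReLU}(z_j),\qquad x_j=2a_j-z_j=|z_j|.$$

Then $f(x)=x_n$ has the form (2). The identity $(2a-z)^2+4a(z-a)=z^2$ telescopes and proves (4) with $G=1$ and $\Lambda=2I$. With $S=2^n$, the values $f(i\delta)$ for $0\le i\le S$ alternate between $\delta$ and $0$.

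Let $F$ be an $(\varepsilon,\beta)$-smoothing. Integrating $F'$ over the two halves of $[t,t+\delta]$ gives

$$\Big|F(t+\delta)-F(t)-\frac\delta2\big(F'(t)+F'(t+\delta)\big)\Big|\le\frac{\beta\delta^2}4 .$$

Sum the expression inside the absolute value over $t=0,\delta,\dots,(S-1)\delta$ with alternating signs. The interior derivatives cancel, leaving

$$S(\delta-2\varepsilon)\le\frac{S\beta\delta^2}4+\delta\sup|F'|.$$

Since $f$ is $1$-Lipschitz, $\delta|F'|\le\delta+2\varepsilon+\beta\delta^2/2$ everywhere. Substituting $\delta=4\varepsilon$ yields $\beta\varepsilon\ge(S-3)/(2S+4)$, which tends to $1/2$ as $n\to\infty$.

*Part 2.* Take width one, a single sample $\xi>0$, and $s_k=1$, $r_k=\xi+1$, $R=L$. Then $G=\sqrt L(\xi+1)$. Fix $t_0\in(0,1)$ and let $\ell(u)=|u-t_0^L\xi|$.

The segment $W^{(k)}=t$, $b^{(k)}=0$, $t\in[0,1]$, lies in $\Theta$, and on it $\mathcal R=\xi|t^L-t_0^L|$. A step of Euclidean length $\delta$ changes $t$ by $\delta/\sqrt L$. For small $\delta$, the second difference of $\mathcal R$ at $t_0$ is therefore

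$$\xi\big[(t_0+\delta/\sqrt L)^L-(t_0-\delta/\sqrt L)^L\big]\ge2G'\delta,\qquad G'=\sqrt L\,\xi\,t_0^{L-1}.$$

Any $(\varepsilon,\beta)$-smoothing thus satisfies $\beta\delta^2\ge2G'\delta-4\varepsilon$. Choosing $\delta=4\varepsilon/G'$ gives $\beta\ge G'^2/(4\varepsilon)$. Finally, $G'/G\to1$ as $\xi\to\infty$ and $t_0\to1$. ∎
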